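# On the performance of weighted bootstrap deconvolution bands at the sup-norm optimal bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the undersmoothing condition behind weighted bootstrap deconvolution bands can be relaxed, for smooth flat-top kernels and ordinary smooth errors of degree $\beta$. Suppose that the maximal standardized bias is asymptotic to a multiple of $h^s$, where $s+\beta>1/2$, and that the bias is carried by $h^{-d+o(1)}$ intervals of length $h$. Put $\theta=2s/(2s+2\beta+1)$. At the random bandwidth that minimizes the standardized sup-norm error, the coverage tends to the nominal level if $d<\theta^2$ and to zero if $d>\theta^2$. In the second case, the radius of any bootstrap band that covers the density is asymptotically at least $\exp\{\mathrm{KL}(\theta\|\sqrt d)\}$ times the minimal error, where KL is the Bernoulli Kullback–Leibler divergence. This constant is sharp for $d<1$. We also study the bandwidth that minimizes the unstandardized error. There the coverage tends to zero for gamma densities of shape greater than one with Laplace errors. For normal densities, under a further condition on the kernel, it has an explicit limit strictly between $(1-\alpha)/2$ and the nominal level $1-\alpha$. All limits are for a fixed density.

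**Keywords:** Kernel, deconvolution, weighted bootstrap, confidence band, oracle bandwidth, lower bound.

**Mathematics Subject Classification:** 62G07, 62G09, 62G15

## 1 Introduction

Suppose that one observes $X_i=Z_i+\epsilon_i$, $i=1,\dots,n$. The $Z_i$ are iid with unknown density $f$, and the errors $\epsilon_i$ are iid, independent of the $Z_i$, with known characteristic function $\phi_\psi$. Let $g$ be the density of $X_1$. For a kernel $K$ with Fourier transform $\phi_K$, the deconvolution estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) is

$$f_{n,h}(t)=\frac1{nh}\sum_{j=1}^nL_h\Big(\frac{t-X_j}h\Big),\qquad L_h(x)=\frac1{2\pi}\int e^{-i\omega x}\frac{\phi_K(\omega)}{\phi_\psi(\omega/h)}\,d\omega. \tag{1}$$

For ordinary smooth errors, Bissantz et al. (2007) extended the limit theorem of Bickel and Rosenblatt (1973) to (1) and built confidence bands from Efron's bootstrap. Al-Sharadqah et al. (2020) obtained the same limit for the weighted bootstrap, and Kato and Sasaki (2018) treated unknown error distributions. All three papers undersmooth, so that the bias is negligible and the band is of larger order than the error of the best estimator in the family (1).

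Similar losses occur without measurement error. The exact bands of Giné and Nickl (2010) and Bull (2012) are undersmoothed, while the rate-optimal bands of Bull (2012) and Chernozhukov et al. (2014) are conservative. Hall and Horowitz (2013) keep a conventional bandwidth but aim at pointwise coverage at most points. Bias correction, as in Calonico et al. (2018), draws on additional smoothness.

Our starting point is an unexplained finding of Al-Sharadqah et al. (2020). Their simulations include a bandwidth, called $H2$, chosen to minimize $\sup_t|f_{n,h}(t)-f(t)|$. This looks like the ideal choice for a uniform band. Yet at $n=500$ their nominal 90% bootstrap bands then cover a gamma density in only 65–74% of the samples, and a normal density in 73–78%.

We ask whether a bootstrap band can be valid at the bandwidth that minimizes the sup-norm error and, if it cannot, how much wider it must be. For densities whose bias follows a power law, the answer depends on the dimension of the set that carries the bias. Below a critical dimension the unmodified band is asymptotically exact at the optimal bandwidth, provided that the error is standardized by $\sqrt g$. Above it the coverage tends to zero (Theorem 1), and we find the sharp lower bound on the width (Theorem 2). For normal densities, selecting the bandwidth changes the limiting coverage in a different way (Theorem 3).

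Several ingredients have precedents. Hall and Marron (1987) studied the random bandwidth that minimizes the integrated squared error. The threshold $1-\sqrt d$ for nonrandom bandwidths in Theorem 2(ii) is the detection boundary of the maximum test in Donoho and Jin (2004). Counting the cells in which the bias is large is borrowed from multifractal analysis; see Jaffard (2000). To our knowledge, the coverage at the sup-norm optimal bandwidth, the critical dimension and the width constant have not been obtained before.

## 2 Main results

### 2.1 Preliminaries

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]$, $\alpha\in(0,1)$ is fixed, and $C$ denotes a generic constant.

**Assumption A0.** The function $\phi_\psi$ is continuously differentiable, has no zeros, and satisfies $|\omega\phi_\psi'(\omega)|\le C|\phi_\psi(\omega)|$. Moreover, $\omega^\beta\phi_\psi(\omega)=C_0+O(\omega^{-\kappa})$ as $\omega\to\infty$, for some $\beta\ge0$, $\kappa>0$ and $C_0\neq0$.

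This covers Laplace errors ($\beta=2$), gamma errors, and the error-free case ($\beta=0$).

**Assumption A1.** The function $\phi_K$ is real, even and three times continuously differentiable. It vanishes outside $[-1,1]$ and equals 1 on $[-c,c]$, where $0<c<1$.

**Assumption A2.** The density $f$ is uniformly Hölder continuous on $\mathbb R$, and $g>0$ on $[0,1]$.

**Assumption A3.** The weights $\xi_1,\dots,\xi_n$ are iid and independent of the data, with variance 1 and a finite moment generating function near zero. The estimator $\widehat g_n$ is a function of the data, $g_n^*$ is a function of the data and the weights, and $\|\widehat g_n-g\|+\|g_n^*-g\|=o_p(1/\log n)$.

One may take $g_n^*$ to be $\widehat g_n$ or its weighted bootstrap version. These choices give the two statistics of Al-Sharadqah et al. (2020). Put

$$C_1=\frac{\int|\omega|^{2\beta}\phi_K^2(\omega)\,d\omega}{2\pi|C_0|^2},\qquad \gamma=\beta+\tfrac12,\qquad \sigma_h=\sqrt{C_1/n}\;h^{-\gamma},\qquad u_h=\sqrt{2\log(1/h)}.$$

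Let $f_{nn,h}$ be (1) with its $j$th term multiplied by $1+\xi_j-\bar\xi$. Let $\Delta_n(h)$ be the $(1-\alpha)$-quantile, given the data, of $\|(f_{nn,h}-f_{n,h})/\sqrt{g_n^*}\|$. The weighted bootstrap band is

$$f_{n,h}(t)\pm\Delta_n(h)\sqrt{\widehat g_n(t)},\qquad 0\le t\le1. \tag{2}$$

We call $\Delta_n(h)$ its radius and write $\mathcal C_n(h)$ for the event that it contains $f(t)$ for all $t\in[0,1]$. A random bandwidth is substituted into (2) and is not reselected within the bootstrap. Define

$$R_n(h)=\big\|(f_{n,h}-f)/\sqrt g\big\|,\qquad R_n^\circ(h)=\|f_{n,h}-f\|.$$

Let $\widehat h$ and $\widehat h^\circ$ be measurable minimizers of $R_n$ and $R_n^\circ$ over $\mathcal H_n=[n^{-1/2},(\log n)^{-1/4}]$. Thus $\widehat h^\circ$ is the bandwidth $H2$. The benchmark $R_n(\widehat h)$ is the smallest radius of any band of shape $\sqrt g$ that contains $f$ and is centered at some $f_{n,h}$, $h\in\mathcal H_n$.

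The bias is $b_h=K_h*f-f$, where $K_h=h^{-1}K(\cdot/h)$. For $S\subset[0,1]$, let $N_h(S)$ be the number of cells $[jh,(j+1)h)$ that meet $S$.

**Assumption (S).** There are $B>0$, $d\in[0,1]$ and $s>0$ with $s+\beta>1/2$ such that, writing $\bar b_h=b_h/(Bh^s\sqrt g)$, the following hold as $h\to0$.

(a) $\sup_{\mathbb R}|b_h|=O(h^s)$ and $\|\bar b_h\|\to1$.

(b) The set $S_h=\{t\in[0,1]:|\bar b_h(t)|\ge(\log h)^{-2}\}$ satisfies $N_h(S_h)=h^{-d+o(1)}$. So does the set $\{t\in[0,1]:|\bar b_h(t)|\ge1-\varepsilon\}$, for each fixed $\varepsilon\in(0,1)$.

Here $s$ is the smoothness of $f$, and $d$ measures how widely its roughest features are spread. The following examples show that every value of $d$ occurs.

**Proposition 1** *Suppose that A0 and A1 hold, $s>0$ and $s+\beta>1/2$.*

(i) *A gamma density with shape $s+1$ satisfies A2 and (S) with $d=0$, provided that $g>0$ on $[0,1]$. If the errors are Laplace, then $g>0$ and*

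$$\limsup_{h\to0}\ \sup_{S_h}g<\|g\|. \tag{3}$$

(ii) *For every $d\in(0,1]$ there is a density that satisfies A2 and (S) with the exponents $s$ and $d$.*

### 2.2 The bands at the optimal bandwidth

Put $\theta=s/(s+\gamma)=2s/(2s+2\beta+1)$.

**Theorem 1** *Suppose that A0–A3 and (S) hold.*

(i) *If $d<\theta^2$, then $P\{\mathcal C_n(\widehat h)\}\to1-\alpha$ and $\Delta_n(\widehat h)/R_n(\widehat h)\to_p1$.*

(ii) *If $d>\theta^2$, then $P\{\mathcal C_n(\widehat h)\}\to0$.*

(iii) *If $d<1$ and (3) holds, then $P\{\mathcal C_n(\widehat h^\circ)\}\to0$.*

The next result shows how narrow the band (2) can be made. Let $\Pi=1$ if $d\le\theta^2$, let $\Pi=\infty$ if $d=1$, and otherwise let

$$\Pi=\Big(\frac{\theta}{\sqrt d}\Big)^{\theta}\Big(\frac{1-\theta}{1-\sqrt d}\Big)^{1-\theta}=\exp\{\mathrm{KL}(\theta\,\|\,\sqrt d)\}. \tag{4}$$

**Theorem 2** *Suppose that A0–A3 and (S) hold.*

(i) *For every $\Pi'<\Pi$,*

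$$P\big\{\text{for some }h\in\mathcal H_n,\ \ \mathcal C_n(h)\text{ occurs and }\Delta_n(h)\le\Pi'R_n(\widehat h)\big\}\to0.$$

(ii) *Let $h\in\mathcal H_n$ be nonrandom with $Bh^s/(\sigma_hu_h)\to x\in(0,\infty)$. Then $P\{\mathcal C_n(h)\}$ tends to $1-\alpha$ if $x<1-\sqrt d$, and to zero if $x>1-\sqrt d$.*

(iii) *Let $d<1$ and $\varepsilon>0$, and suppose that a bound $\bar s\ge s$ is known. There is a bandwidth $\widetilde h$, computed from the data and one independent uniform variable without further knowledge of $f$, such that*

$$P\{\mathcal C_n(\widetilde h)\}\to1-\alpha\qquad\text{and}\qquad P\{\Delta_n(\widetilde h)\le(1+\varepsilon)\,\Pi\,R_n(\widehat h)\}\to1.$$

**Remark 1** The usual undersmoothing conditions force $\|b_h\|=o(\sigma_h/u_h)$. Under (S), the radius then exceeds $R_n(\widehat h)$ by a factor of larger order than $(\log n)^{1-\theta}$. For $d<1$, Theorem 2 reduces this factor to the constant $\Pi$ and shows that no bandwidth, and no weights satisfying A3, can reduce it further. With Laplace errors and $s=1$, for instance, the critical dimension is $4/49$, and $\Pi\approx1.46$ when $d=1/2$.

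The limits are for fixed $f$. In particular, part (iii) claims no uniformity over Hölder balls, where adaptation is impossible (Low 1997). Theorem 1 does not determine the coverage at $\widehat h$ when $d=\theta^2$.

**Normal densities**

A normal density does not satisfy (S), because its bias is exponentially small and oscillates over the whole interval. For this case we add a condition that holds for monotone polynomial splines.

**Assumption (K).** The function $\phi_K$ is nonincreasing on $[0,1]$, and $1-\phi_K(c+y)\ge y^p$ for some $p>0$ and all small $y>0$.

Let $\Theta$ and $U$ be independent and uniform on $[0,2\pi]$ and $[0,1]$, respectively. Put $V=\cos\Theta/\sqrt{g(U)}$, $V^\circ=\cos\Theta/\sqrt{\|g\|}$, $\tau=-\log(1-\alpha)$, and

$$\Psi(A)=Ee^{AV},\qquad D(A)=\frac{E\big[e^{AV^\circ}I\{V^\circ>0\}\big]}{Ee^{AV^\circ}},\qquad A\ge0.$$

Then $D$ is a distribution function on $[0,\infty)$ with an atom of mass $1/2$ at zero.

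**Theorem 3** *Let $f$ be a normal density, and suppose that A0, A1, A3 and (K) hold. Then*

$$P\{\mathcal C_n(\widehat h)\}\to1-\alpha+\frac\tau2\int_0^\infty E\big[|V|e^{-A|V|}\big]\,(1-\alpha)^{\Psi(A)}\,dA, \tag{5}$$

$$P\{\mathcal C_n(\widehat h^\circ)\}\to\int_{[0,\infty)}(1-\alpha)^{\Psi(A)}\,dD(A). \tag{6}$$

*The first limit exceeds $1-\alpha$. The second lies strictly between $(1-\alpha)/2$ and $1-\alpha$.*

**Remark 2** These results apply to both test densities of Al-Sharadqah et al. (2020). For the gamma density, the limiting coverage is zero at $H2$, but it is $1-\alpha$ once the criterion is standardized by $\sqrt g$. For their normal density and $\alpha=0.1$, a rough quadrature of (6) gives about $0.80$. Undercoverage at $H2$ therefore persists in the limit for all weights satisfying A3. Their simulations use the sinc kernel, which both their assumptions and ours exclude, so the comparison with their tables is only qualitative.

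## 3 Proofs

We write "whp" for "with probability tending to one". The function $k_h=C_1^{-1/2}h^\beta L_h$ has Fourier transform $m_h(\omega)=C_1^{-1/2}h^\beta\phi_K(\omega)/\phi_\psi(\omega/h)$. Let $k$ be the real function whose transform is $m(\omega)=C_1^{-1/2}\omega^\beta\phi_K(\omega)/C_0$ for $\omega>0$. Then $\int k^2=1$. Put $C_2=\int(k')^2$ and, for a two-sided Wiener process $W$,

$$Y(t,h)=h^{-1/2}\int k\Big(\frac{t-x}h\Big)dW(x),\qquad q(h)=u_h+\frac1{u_h}\log\frac{\sqrt{C_2}}{\pi\tau}.$$

We use four lemmas. The first three adapt classical arguments and are proved in the Appendix.

**Lemma 1** *Suppose that A0–A3 hold.*

(a) *On a suitable probability space, with $W$ depending on $n$,*

$$\sup_{h\in\mathcal H_n}u_h\Big\|\frac{f_{n,h}-f-b_h}{\sigma_h\sqrt g}-Y(\cdot,h)\Big\|\to_p0.$$

(b) *Let $h_n\to0$ and $h_n\ge n^{-a}$ for some $a<1/2$. For each $M$, $u_h|\Delta_n(h)/\sigma_h-q(h)|\to_p0$ uniformly over $|\log(h/h_n)|\le M$.*

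**Lemma 2** (a) *Almost surely, $\sup_{h\le1/2}u_h^{-1}\|(h\partial_h)^jY(\cdot,h)\|<\infty$ for $j=0,1,2$.*

(b) *Let $S=S(h)\subset[0,1]$ be nonrandom and let $\varepsilon>0$. If $N_h(S)\le h^{-d+o(1)}$, then $\sup_S|Y(\cdot,h)|\le(\sqrt d+\varepsilon)u_h$. If $N_h(S)\ge h^{-d+o(1)}$, then $\sup_S\pm Y(\cdot,h)\ge(\sqrt d-\varepsilon)u_h$ for either sign. Each conclusion fails with probability $O(h^\eta)$ for some $\eta>0$.*

(c) *If $w\ge0$ is continuous and $\|w\|=1$, then $\|wY(\cdot,h)\|/u_h\to1$ almost surely as $h\to0$.*

(d) *Fix $\nu\in(0,1)$ and $M$. For small $h_0$ there is a continuous field $\widetilde Y(t,h)$, $|\log(h/h_0)|\le M$, whose value at $(t,h)$ depends only on the increments of $W$ within distance $hh_0^{-\nu}$ of $t$, and which satisfies $P\{\sup|\widetilde Y-Y|>h_0^{\nu/4}\}=O(h_0^3)$.*

The next lemma is a two-sided variant of results in Bickel and Rosenblatt (1973, Appendix) and Hüsler (1990).

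**Lemma 3** *Let $a^\pm=a_h^\pm$ be functions on $[0,1]$ with Lipschitz constants at most $C/(hu_h)$ and with $(1-o(1))u_h\le a^\pm\le Cu_h$. Suppose that, as $h\to0$,*

$$\frac{\sqrt{C_2}}{2\pi h}\int_0^1\big(e^{-a^+(t)^2/2}+e^{-a^-(t)^2/2}\big)\,dt\to\Lambda<\infty.$$

*Then $P\{-a^-\le Y(\cdot,h)\le a^+\text{ on }[0,1]\}\to e^{-\Lambda}$. In particular,*

$$P\{u_h(\|Y(\cdot,h)\|-q(h))\le z\}\to\exp(-\tau e^{-z}). \tag{7}$$

The last lemma lets us pass from the limit of a loss to the limit of its slope.

**Lemma 4** *Let $F_n(v)=\sup_{t\in S_n}|e_n(t,v)|$ for $v$ in a compact interval, where $\sup_{t,v}|\partial_v^2e_n|=O_p(1)$. Suppose that $F_n\to\rho$ uniformly in probability, with $\rho$ continuously differentiable. Then the one-sided derivatives of $F_n$ converge to $\rho'$ in probability, uniformly on compact subsets of the interior.*

Indeed, if $\Xi_n=\sup|\partial_v^2e_n|$, then $F_n(v)+\Xi_nv^2/2$ is a supremum of convex functions. Hence

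$$\frac{F_n(v)-F_n(v-\eta)}\eta-\frac{\Xi_n\eta}2\le F_n'(v\pm)\le\frac{F_n(v+\eta)-F_n(v)}\eta+\frac{\Xi_n\eta}2,$$

and it suffices to let $n\to\infty$ and then $\eta\to0$.

We also note that, by A3,

$$\mathcal C_n(h)=\{R_n(h)(1+\zeta_n(h))\le\Delta_n(h)\},\qquad\text{where }\sup_h|\zeta_n(h)|=o_p(1/\log n). \tag{8}$$

**PROOF OF THEOREM 1.** We first find the limit of the loss as a function of the bandwidth. Let $h_n$ solve $Bh^s=\sigma_hu_h$, and put $r_n=Bh_n^s$ and $u=u_{h_n}$. Then $h_n\asymp(\log n/n)^{1/(2s+2\gamma)}$ and $u^2\asymp\log n$. Lemma 1(b) applies because $s+\gamma>1$. We write $h=h_ne^v$, and let $\widehat v$ and $\widehat v^\circ$ correspond to $\widehat h$ and $\widehat h^\circ$.

By Lemmas 1(a) and 2(c) and by (S)(a), the random part of $(f_{n,h}-f)/\sqrt g$ has norm $(1+o_p(1))\sigma_hu_h$ and the bias part has norm $(1+o(1))r_ne^{sv}$, uniformly on $\mathcal H_n$. The ratio $\sigma_hu_h/r_n$ is at least $e^{-\gamma v}$ for $v\le0$ and at most $e^{-\gamma v}$ for $v\ge0$. Therefore, for each $M$, whp

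$$R_n(h_n)\le3r_n\qquad\text{and}\qquad\inf_{|v|\ge M}R_n(h)\ge\big(\tfrac12e^{M\min(s,\gamma)}-2\big)r_n. \tag{9}$$

The ratio $R_n^\circ/R_n$ lies between two positive constants. Hence for large $M$ both $\widehat v$ and $\widehat v^\circ$ lie in $[-M,M]$ whp. From now on, $M$ is a large constant and $|v|\le M$.

For $j=1,2$, let $J^{(j)}$ have Fourier transform $(\omega\partial_\omega)^j\phi_K$. This transform is continuously differentiable with compact support, so $J^{(j)}$ is integrable. The transform also vanishes on $[-c,c]$, which contains the support of $\phi_K(\cdot/c)$. Consequently

$$(h\partial_h)^jb_h=J_h^{(j)}*f=-J_h^{(j)}*b_{h/c}=O(h^s),\qquad j=1,2, \tag{10}$$

uniformly on $\mathbb R$.

Let $S$ be the union of the sets $S_h$ as $v$ runs through a grid of mesh $u^{-4}$ in $[-M,M]$. Then $N_{h_n}(S)=h_n^{-d+o(1)}$. By (10), $|\bar b_h|\le Cu^{-4}$ on $[0,1]\setminus S$ for all $|v|\le M$. Define

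$$F_0(v)=\sup_{[0,1]\setminus S}\big|e^{-\gamma v}Y(t,h)/u\big|,\qquad F_1(v)=\sup_S\big|e^{sv}\bar b_h(t)+e^{-\gamma v}Y(t,h)/u\big|,$$

and $Q_z(v)=e^{-\gamma v}\{q(h)+z/u\}/u$. Lemma 1 gives, uniformly in $v$,

$$R_n(h)/r_n=\max\{F_0(v),F_1(v)\}+o_p(u^{-2}),\qquad \Delta_n(h)/r_n=Q_0(v)+o_p(u^{-2}). \tag{11}$$

By (10) and Lemma 2(a), the functions inside the absolute values have first and second $v$-derivatives that are uniformly $O_p(1)$. In particular, $F_0$ and $F_1$ have Lipschitz constants $O_p(1)$. Put

$$\rho_0(v)=e^{-\gamma v},\qquad\rho_1(v)=e^{sv}+\sqrt d\,e^{-\gamma v},\qquad\rho=\max(\rho_0,\rho_1).$$

For fixed $v$, Lemma 2(b) gives $F_1(v)\le\rho_1(v)+o_p(1)$. For the reverse inequality, apply Lemma 2(b), with the matching sign, to whichever of the sets $\{\pm\bar b_h\ge1-\varepsilon\}\subset S$ meets more cells. Similarly $F_0(v)\le\rho_0(v)+o_p(1)$, with equality if $d<1$. The Lipschitz bounds make these limits uniform. Thus, uniformly in probability,

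$$R_n(h)/r_n\to\rho(v),\qquad\Delta_n(h)/r_n\to\rho_0(v). \tag{12}$$

Define $v_c,v_1\in[-\infty,\infty)$ by

$$e^{(s+\gamma)v_c}=1-\sqrt d,\qquad e^{(s+\gamma)v_1}=\gamma\sqrt d/s.$$

We have $\rho_1(v)>\rho_0(v)$ exactly when $v>v_c$. By (8) and (12), for each $\eta>0$,

$$\text{whp, }\mathcal C_n(h)\text{ fails for all }v\in[-M,M]\text{ with }v\ge v_c+\eta. \tag{13}$$

The function $\rho_1$ decreases to the left of $v_1$ and increases to its right, and $v_1>v_c$ exactly when $\sqrt d>\theta$. Hence $\rho$ has the unique minimizer $\max(v_c,v_1)$, and

$$\widehat v\to_p\max(v_c,v_1). \tag{14}$$

*Part (i).* Here $v_1<v_c$, so (12) and (14) give $\Delta_n(\widehat h)/R_n(\widehat h)\to_p1$. The coverage is decided by terms of order $u^{-2}$.

We have $\rho_1'(v_c)>0>\rho_0'(v_c)$, and $Q_z'\to\rho_0'$ uniformly. By Lemma 4 there are $\eta>0$ and a compact interval $I$, with $v_c$ in its interior, such that for each fixed $z$, whp

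$$F_1'\ge\eta,\qquad F_0'\le-\eta,\qquad Q_z'\le-\eta\qquad\text{on }I. \tag{15}$$

Therefore whp the equation $F_1=F_0$ has a unique root $v^\times$ in $I$, and $F_1=Q_z$ has a unique root $v_z$ in $I$. By (15),

$$\max\{F_0(v),F_1(v)\}\ge F_1(v^\times)+\eta|v-v^\times|,\qquad v\in I.$$

Together with (11) and (14), this gives $\widehat v=v^\times+o_p(u^{-2})$. Hence

$$R_n(\widehat h)/r_n=F_1(v^\times)+o_p(u^{-2}),\qquad\Delta_n(\widehat h)/r_n=Q_0(v^\times)+o_p(u^{-2}).$$

Let $E_z=\{F_1(v^\times)\le Q_z(v^\times)\}$. By (8), for each $z>0$ we have $E_{-z}\subset\mathcal C_n(\widehat h)\subset E_z$, up to events of vanishing probability. It therefore suffices to show that $P(E_z)\to\exp(-\tau e^{-z})$ for every real $z$.

Both $F_1-Q_z$ and $F_1-F_0$ are increasing on $I$, so whp

$$E_z\iff v^\times\le v_z\iff F_0(v_z)\le F_1(v_z)\iff F_0(v_z)\le Q_z(v_z). \tag{16}$$

The advantage of (16) is that $v_z$, unlike $\widehat v$, depends on $Y$ only through its values on $S$.

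Apply Lemma 2(d) with $h_0=h_n$ and $\nu=(1-d)/2$. Define $\widetilde F_1$ as $F_1$ with $\widetilde Y$ in place of $Y$. Let $v'$ be the smallest root of $\widetilde F_1=Q_z$ in $I$, or $v_c$ if there is none. By (15), $v'=v_z+o_p(u^{-2})$.

Let $S^+$ consist of the points of $[0,1]$ within distance $2e^Mh_n^{1-\nu}$ of $S$. Then $N_{h_n}(S^+)\le h_n^{-(1+d)/2+o(1)}$. Lemma 2(a)–(c) shows that, uniformly in $v\in I$,

$$\sup_{S^+}|Y(\cdot,h)|/u\le\sqrt{(1+d)/2}+o_p(1),\qquad\|Y(\cdot,h)\|/u\to_p1.$$

Thus whp the suprema of $|Y(\cdot,h)|$ over $[0,1]$, $[0,1]\setminus S$ and $[0,1]\setminus S^+$ coincide for all $v\in I$. Put

$$\Omega_n(v)=u\Big(\sup_{[0,1]\setminus S^+}|\widetilde Y(\cdot,h)|-q(h)\Big).$$

By (7), $P\{\Omega_n(v)\le y\}\to\exp(-\tau e^{-y})$ uniformly in nonrandom $v\in I$. The process $\Omega_n$ is independent of $v'$, because the two depend on disjoint sets of increments of $W$. Hence $\Omega_n(v')$ has the same limit law. Finally, the Lipschitz bounds give

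$$u^2e^{\gamma v_z}\{F_0(v_z)-Q_0(v_z)\}=\Omega_n(v')+o_p(1).$$

Now (16) yields $P(E_z)\to\exp(-\tau e^{-z})$, as required.

*Part (ii).* Here $\widehat v\to_pv_1>v_c$, and the result follows from (13).

*Part (iii).* Put $w=\sqrt{g/\|g\|}$. By (3), there is $w_0<1$ with $w\le w_0$ on $S$ for large $n$. For small $\varepsilon$, the set $\{w>1-\varepsilon\}$ contains a fixed interval and does not meet $S$. The argument for (12) therefore gives, uniformly in $v$,

$$\rho_0(v)-o_p(1)\le\frac{R_n^\circ(h)}{r_n\sqrt{\|g\|}}\le\max\{\rho_0(v),w_0\rho_1(v)\}+o_p(1).$$

Choose $\eta>0$ so small that $w_0\rho_1(v_c+2\eta)<\rho_0(v_c+2\eta)$. Since $\rho_0$ is strictly decreasing, whp the loss at $v_c+2\eta$ is smaller than the loss at every $v\in[-M,v_c+\eta]$. Hence $\widehat v^\circ>v_c+\eta$ whp, and (13) applies. □

**PROOF OF THEOREM 2.** We keep the notation of the preceding proof.

*Part (i).* We have $R_n(\widehat h)/r_n\to_p\min\rho$. If $d\le\theta^2$, then $\min\rho=\rho_0(v_c)$. Otherwise $\min\rho=\rho_1(v_1)$, and substitution gives

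$$\rho_0(v_c)=(1-\sqrt d)^{-(1-\theta)},\qquad\rho_1(v_1)=(\sqrt d/\theta)^\theta(1-\theta)^{-(1-\theta)}.$$

In all cases, then, $\Pi=\rho_0(v_c)/\min\rho$.

Suppose that $\mathcal C_n(h)$ occurs and $\Delta_n(h)\le\Pi'R_n(\widehat h)$. By (8) and (9), whp every such $h$ has $|v|\le M$, provided that $M$ is large. If $d=1$, this contradicts (13). If $d<1$, then (13) gives $v<v_c+\eta$, so that

$$\Delta_n(h)/R_n(\widehat h)\ge e^{-\gamma\eta}\,\Pi-o_p(1)$$

by (12). For small $\eta$ this exceeds $\Pi'$ whp, which is again a contradiction.

*Part (ii).* Here $v\to(s+\gamma)^{-1}\log x$. If $x>1-\sqrt d$, apply (13). If $x<1-\sqrt d$, then $d<1$ and whp $F_1(v)<F_0(v)=e^{-\gamma v}\|Y(\cdot,h)\|/u$. The result follows from (7), (8) and (11).

*Part (iii).* Put $\lambda=n^{-1/(8\bar s+8\gamma)}$, so that $\lambda^3/h_n\to\infty$. Define $\widehat b_j=(f_{n,\lambda^j}-f_{n,\lambda^3})/\sqrt{\widehat g_n}$ for $j=1,2$. By Lemmas 1(a) and 2(a), $\widehat b_j=B\lambda^{js}\{\bar b_{\lambda^j}+o_p(1)\}$ uniformly on $[0,1]$. Let

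$$\widehat s=\frac{\log(\|\widehat b_2\|/\|\widehat b_1\|)}{\log\lambda},\qquad\widehat B=\frac{\|\widehat b_1\|^2}{\|\widehat b_2\|},\qquad\widehat d=\frac{\log N_\lambda(\{|\widehat b_1|\ge\|\widehat b_1\|/2\})}{\log(1/\lambda)}.$$

Then $\widehat s=s+o_p(1/\log n)$ and $\widehat B\to_pB$. The set defining $\widehat d$ lies whp between $\{|\bar b_\lambda|\ge3/4\}$ and $S_\lambda$, so $\widehat d\to_pd$. Hence whp the equation $\widehat Bh^{\widehat s}=(1-\widehat d^{\,1/2})\sigma_hu_h$ has a unique root $\check h$, and $\log(\check h/h_n)\to_pv_c$.

Let $U'$ be uniform on $[0,1]$ and independent of the data. Obtain $\log\widetilde h$ by rounding $\log\check h-\eta$ down to the lattice $\eta(\mathbb Z+U')$. Whp this gives the same result as rounding $\log h_n+v_c-\eta$. The latter bandwidth is independent of the data and has $v\in[v_c-2\eta,v_c-\eta]$. Part (ii) holds along every subsequence, and hence uniformly on this range, so the coverage tends to $1-\alpha$. By (12), $\Delta_n(\widetilde h)/R_n(\widehat h)\le e^{2\gamma\eta}\Pi+o_p(1)$. It remains to choose $\eta$ with $e^{2\gamma\eta}<1+\varepsilon$. □

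**PROOF OF THEOREM 3.** Let $f$ have mean $\mu$ and variance $\varsigma^2$.

*Step 1: the bias.* Fourier inversion gives

$$b_h(t)=-\frac1\pi\int_{c/h}^\infty\{1-\phi_K(h\omega)\}\,e^{-\varsigma^2\omega^2/2}\cos(\omega(t-\mu))\,d\omega.$$

Let $a(h)=-b_h(\mu)$, which is continuous and nondecreasing by (K). Restricting the integral to $[c/h+h,\,c/h+2h]$ for a lower bound, we find $\log a(h)=-\varsigma^2c^2/(2h^2)+O(\log(1/h))$. The range $\omega>c/h+\sqrt h$ contributes at most $C\exp\{-\varsigma^2c^2/(2h^2)-\varsigma^2c/\sqrt h\}$. Hence, uniformly on $[0,1]$,

$$b_h(t)=-a(h)\big\{\cos(c(t-\mu)/h)+O(\sqrt h)\big\}. \tag{17}$$

The function $A_n(h)=u_ha(h)/\sigma_h$ is strictly increasing on $\mathcal H_n$ for large $n$, and

$$\log A_n(h)=\tfrac12\log n-\varsigma^2c^2/(2h^2)+O(\log(1/h)).$$

In this proof, define $h_n$ by $A_n(h_n)=1$, so that $h_n\sim\varsigma c/\sqrt{\log n}$. Write $u,\sigma,q,Y_n$ for the values of $u_h,\sigma_h,q(h),Y(\cdot,h)$ at $h_n$. Define $h_\pm$ by $A_n(h_\pm)=u^{\pm3}$. The last display shows that $h_\pm/h_n=1+O(h_n^{3/2})$, and so $|1/h_\pm-1/h_n|=O(\sqrt{h_n})$.

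Put $\varphi_n(t)=-\cos(c(t-\mu)/h_n)/\sqrt{g(t)}$. By (17) and Lemmas 1(a) and 2(a),

$$\Big\|\frac{f_{n,h}-f}{\sigma\sqrt g}-Y_n-\frac{A_n(h)\varphi_n}u\Big\|=o_p(1/u) \tag{18}$$

uniformly for $h\in[h_-,h_+]$. For $h\le h_-$ the bias is $O(\sigma u^{-4})$. Thus (18) also holds at any random $h\le h_-$ with $\log(h/h_n)=o_p(u^{-2})$.

*Step 2: the location of the minimizers.* Both bandwidths minimize $\|w(f_{n,h}-f)/\sqrt g\|$, with $w=1$ for $\widehat h$ and $w=w^\circ:=\sqrt{g/\|g\|}$ for $\widehat h^\circ$.

By Lemmas 1(a) and 2(c), this loss is $(1+o_p(1))\sigma u$ at $h_-$, and it is at least $(e^\gamma-o_p(1))\sigma u$ for all $h\le h_n/e$. For $h\ge h_+$ it is at least $a(h_+)/C-O_p(\sigma u)$ by (17), and $a(h_+)\sim\sigma u^2$. So the minimizer lies in $[h_n/e,h_+]$ whp.

For $h=h_ne^v\in[h_n/e,h_-]$, the loss divided by $\sigma u$ equals $e^{-\gamma v}\|wY(\cdot,h)\|/u+o_p(u^{-2})$. By Lemmas 2 and 4, the leading term has slope at most $-\gamma/2$ in $v$ whp. It follows that both minimizers satisfy $\log(h/h_n)=o_p(u^{-2})$, and that (18) holds at them.

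Let $y_n>0$ be such that

$$\pi_n(t)=\frac{\sqrt{C_2}}{\pi h_n}\exp\Big\{-\frac{y_n^2}{2w^\circ(t)^2}\Big\}$$

is a probability density on $[0,1]$. Since $w^\circ$ is continuous with maximum 1, we have $y_n\sim u$. Define the convex, uniformly Lipschitz functions

$$T_n(A)=u\big(\|Y_n+A\varphi_n/u\|-q\big),\qquad T_n^\circ(A)=u\big(\|w^\circ(Y_n+A\varphi_n/u)\|-y_n\big).$$

By (18), $A_n(\widehat h)$ minimizes $T_n$ on $[0,u^3]$ up to $o_p(1)$, and $A_n(\widehat h^\circ)$ does the same for $T_n^\circ$. By (8), (18) and Lemma 1(b), at either bandwidth

$$\mathcal C_n(h)=\{T_n(A_n(h))\le o_p(1)\}. \tag{19}$$

*Step 3: the limit processes.* Let $(\Gamma_i,V_i)$ be a Poisson process with intensity $\tau e^{-x}dx\otimes\mathrm{law}(V)$. Let $(\Gamma_i^\circ,V_i^\circ)$ be an independent one with intensity $e^{-x}dx\otimes\mathrm{law}(V^\circ)$. Put

$$T(A)=\max_i(\Gamma_i+AV_i),\qquad T^\circ(A)=\max_i(\Gamma_i^\circ+AV_i^\circ).$$

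We claim that $(T_n,T_n^\circ)\to_d(T,T^\circ)$, locally uniformly in $A$. By the Lipschitz property, it suffices to consider finite-dimensional distributions.

An event $\{T_n(A_j)\le z_j\text{ for all }j\}$ has the form in Lemma 3, with $a^\pm=q+\min_j(z_j\mp A_j\varphi_n)/u$. The integral in that lemma equals

$$\Big(\frac\tau2+o(1)\Big)\sum_\pm\int_0^1\exp\max_j(\pm A_j\varphi_n(t)-z_j)\,dt\ \longrightarrow\ \tau E\exp\max_j(A_jV-z_j),$$

because the phase $c(t-\mu)/h_n$ becomes equidistributed. The limit is $-\log P\{T(A_j)\le z_j\text{ for all }j\}$.

For $T_n^\circ$ the boundaries are $\min_j\{(y_n+z_j/u)/w^\circ\mp A_j\varphi_n/u\}$, and the integral equals

$$\Big(\frac12+o(1)\Big)\sum_\pm\int_0^1\exp\max_j\Big(\pm\frac{A_j\varphi_n}{w^\circ}-\frac{z_j}{(w^\circ)^2}\Big)\,\pi_n\,dt.$$

The density $\pi_n$ concentrates near $\{w^\circ=1\}$. Its logarithm has Lipschitz constant $O(u^2)=o(1/h_n)$, so the phase is again equidistributed. The limit is $E\exp\max_j(A_jV^\circ-z_j)$, as required.

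For the intersection of two such events, the boundary is the minimum of the two boundaries, and the integrand is the maximum of the two integrands. One integrand is bounded by $C$ and the other by $C\pi_n$. Since $g$ is analytic and not constant, the set $\{w^\circ=1\}$ is finite, and so $\int\min(1,\pi_n)\to0$. The two limits therefore add. This proves the claim, including independence.

*Step 4: evaluation.* The functions $T$ and $T^\circ$ are convex and piecewise linear, have nonzero slopes, and tend to infinity. Each therefore has a unique minimizer on $[0,\infty)$. Near-minimizers of convex functions converge to the unique minimizer of their locally uniform limit. By Skorokhod's representation,

$$T_n(A_n(\widehat h))\to_d\min_{A\ge0}T(A),\qquad T_n(A_n(\widehat h^\circ))\to_dT(A^\circ),$$

where $A^\circ$ minimizes $T^\circ$ on $[0,\infty)$.

We have $T(A)\le0$ exactly when $A_-\le A\le A_+$, where $A_-=\max_{V_i<0}\Gamma_i/|V_i|$ and $A_+=\min_{V_i>0}(-\Gamma_i/V_i)$. These two variables are independent. With $\Psi_\pm(A)=\frac12Ee^{\pm A|V|}$, they satisfy $P\{A_-\le A\}=e^{-\tau\Psi_-(A)}$ and $P\{A_+\ge A\}=e^{-\tau\Psi_+(A)}$. Hence

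$$P\Big\{\min_{A\ge0}T(A)\le0\Big\}=e^{-\tau}+\int_0^\infty e^{-\tau\Psi_+(A)}\,d\big(e^{-\tau\Psi_-(A)}\big).$$

Since $\Psi_++\Psi_-=\Psi$, this is the right side of (5). Changing the level from $0$ to $z$ replaces $\tau$ by $\tau e^{-z}$, so the minimum has a continuous law. Now (19) gives (5).

Next, $A^\circ\le A$ exactly when the line that attains $T^\circ(A)$ has positive slope, up to a null event. The points $(\Gamma_i^\circ+AV_i^\circ,V_i^\circ)$ form a Poisson process with product intensity $e^{-x}dx\otimes e^{Ay}P\{V^\circ\in dy\}$. The slope of that line therefore has the exponentially tilted law, and $P\{A^\circ\le A\}=D(A)$. Also $P\{T(A)\le z\}=\exp(-\tau e^{-z}\Psi(A))$, and $T$ is independent of $A^\circ$. With (19), this proves (6).

The strict bounds on (6) follow from $D(0)=1/2$ and from $\Psi(0)=1<\Psi(A)<\infty$ for $A>0$. □

## Appendix

We repeatedly use the following consequence of Dudley's entropy bound and the Borell–TIS inequality; see Giné and Nickl (2016, Ch. 2).

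**(G)** Suppose that a separable centered Gaussian field has standard deviations at most $\delta$, where $h^C\le\delta\le C$, and that its $\varepsilon$-covering numbers in the canonical metric are at most $1+(C/(h\varepsilon))^C$. Then its absolute supremum is at most $C'\delta u_h$ outside an event of probability $O(h^3)$.

**PROOF OF LEMMA 2.** (a) Applying $h\partial_h$ to $Y$ replaces $m$ by $(\frac12+\omega\partial_\omega)m$, and applying $h\partial_t$ multiplies $m$ by $-i\omega$. By A1, the functions $(\omega\partial_\omega)^jm$, $j\le3$, are bounded and supported in $[-1,1]$. Thus the fields $(h\partial_h)^jY$, $j\le2$, have bounded variances and are $L^2$-Lipschitz, with constant $C/h$, on $[0,1]\times[h,2h]$. Apply (G) on dyadic blocks of bandwidths and use the Borel–Cantelli lemma.

(b) On one cell, Borell–TIS gives $P\{\sup|Y|>y\}\le2e^{-(y-C)^2/2}$ for $y\ge C$. A union bound gives the first assertion.

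The correlation function of the stationary process $x\mapsto Y(xh,h)$ tends to zero at infinity. Given $\varepsilon'>0$, we can therefore choose a fixed fraction of $N_h(S)$ points of $S$ with pairwise correlations at most $\varepsilon'$. Slepian's inequality gives $E\sup_SY\ge(\sqrt{(1-\varepsilon')d}-o(1))u_h$, and Gaussian concentration gives the second assertion.

(c) Apply (b), with $d=1$, to $[0,1]$ and to an interval on which $w>1-\varepsilon$. Use the Borel–Cantelli lemma along $h=e^{-\varepsilon j}$, interpolate by (a), and let $\varepsilon\to0$.

(d) Replace $k(x)$ by $k(x)\chi(h_0^\nu x)$, where $\chi$ is smooth, equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Since $m$ has bounded variation, $|k(x)|\le C/(1+|x|)$. Hence $Y-\widetilde Y$ has standard deviation $O(h_0^{\nu/2})$. It is $L^2$-Lipschitz with constant $C/h_0$, because $k$, $k'$ and $xk'(x)$ are square integrable. Now apply (G). □

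**PROOF OF LEMMA 3.** Rescale time by $1/h$, and write $X(x)=Y(xh,h)$. This stationary process has a spectral density and second spectral moment $C_2$. For each fixed $l>0$,

$$P\Big\{\max_{[0,l]}X>y\Big\}\sim l\,\frac{\sqrt{C_2}}{2\pi}\,e^{-y^2/2}\qquad\text{as }y\to\infty; \tag{20}$$

see Leadbetter et al. (1983, Theorem 12.2.9).

Fix a small $\eta>0$ and divide $[0,1/h]$ into blocks of length $\eta$ separated by gaps of length $\eta^2$. The leftover piece is negligible. Over a block and its adjacent gap, $e^{-(a^\pm)^2/2}$ varies by a factor $e^{O(\eta)}$. By (20), the probability of a crossing in some gap is $O(\eta)+o(1)$. Attach two events to each block, the crossing of $a^+$ and the crossing of $-a^-$. By (20), these events $E_i$ satisfy $\sum_iP(E_i)=\Lambda+O(\eta)+o(1)$ and $P(E_i)\le h^{1-o(1)}$.

For two different events, the corresponding variables $\pm X(x)$ and $\pm X(x')$ have correlation at most some $\varrho=\varrho(\eta)\in(0,1)$. Borell–TIS, applied to their sum, gives

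$$P(E_i\cap E_j)\le h^{2/(1+\varrho)-o(1)}=O(h^{1+2\nu})$$

for some $\nu\in(0,\frac12)$.

Now define the events through $\widetilde Y$ of Lemma 2(d), with this $\nu$ and $h_0=h$. All the estimates persist, since a shift of the boundaries by $h^{\nu/4}$ is negligible. Each $E_i$ is now independent of the family of events outside an index set $\mathcal N_i$ of size $O(h^{-\nu})$. In this situation, Theorem 1 of Arratia et al. (1989) gives

$$\Big|P\{\text{no }E_i\text{ occurs}\}-e^{-\sum_iP(E_i)}\Big|\le\sum_i\sum_{j\in\mathcal N_i}P(E_i)P(E_j)+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}P(E_i\cap E_j).$$

The right side is $O(h^\nu)$. Apply this with the boundaries $a^\pm+h^{\nu/4}$ and $a^\pm-h^{\nu/4}$ to return to $Y$. Then let $h\to0$, followed by $\eta\to0$. □

**PROOF OF LEMMA 1.** (a) By A0 and A1, the functions $m_h$, $\omega m_h'$ and $h\partial_hm_h$ are uniformly bounded and supported in $[-1,1]$. Plancherel's identity shows that $k_h$, $k_h'$, $xk_h'(x)$ and $h\partial_hk_h$ are bounded in $L^2$. In particular, $\int|k_h'|\le C$ by the Cauchy–Schwarz inequality. Also $|m_h-m|\le C\min\{1,(h/|\omega|)^\kappa\}$, so $\int(k_h-k)^2=O(h^\eta)$ for some $\eta\in(0,1)$. By A2 we may assume that $g$ is Hölder of order $\eta$.

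Let $G$ and $G_n$ be the true and empirical distribution functions of the $X_i$. By Komlós et al. (1975), there is a Brownian bridge $\mathbb B$ with $\sup|\sqrt n(G_n-G)-\mathbb B\circ G|=O_p(n^{-1/2}\log n)$. Integration by parts gives, uniformly in $t$ and $h$,

$$\frac{f_{n,h}(t)-f(t)-b_h(t)}{\sigma_h}=h^{-1/2}\int k_h\Big(\frac{t-x}h\Big)\,d\mathbb B(G(x))+O_p\Big(\frac{\log n}{\sqrt{nh}}\Big). \tag{21}$$

On an enlarged space, $\mathbb B(G(x))=\int_{-\infty}^x\sqrt g\,dW-G(x)\int\sqrt g\,dW$. The second term contributes a standard normal variable times $C_1^{-1/2}h^\gamma(K_h*f)(t)=O(h^\gamma)$. After division by $\sqrt{g(t)}$, the contribution of the first term differs from $Y(t,h)$ by a Gaussian field with variance at most

$$C\int(k_h-k)^2+C\int k^2(y)\,|g(t-hy)-g(t)|\,dy=O(h^\eta).$$

The $L^2$ bounds above and the Hölder continuity of $g$ give the entropy condition of (G) on $[0,1]\times[h,2h]$. Summing over dyadic blocks, we find that this field is whp $O(h^{\eta/2}u_h)$ throughout $\mathcal H_n$. This proves (a).

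(b) List the centered weights in the order of the observations. They remain iid and independent of the data. If $\Sigma_j$ are their partial sums, then

$$n^{-1/2}\sum_i(\xi_i-\bar\xi)I\{X_i\le x\}=n^{-1/2}\{\Sigma_{nG_n(x)}-G_n(x)\Sigma_n\}.$$

By Komlós et al. (1976), the sums $\Sigma_j$, $j\le n$, can be approximated by a Wiener process with maximal error $O_p(\log n)$. The displayed process is therefore $\mathbb B^*\circ G_n+O_p(n^{-1/2}\log n)$ for a Brownian bridge $\mathbb B^*$ independent of the data. By Lévy's modulus of continuity, it equals $\mathbb B^*\circ G+O_p(n^{-1/4}\sqrt{\log n})$.

Repeat the proof of (a), with remainder $O_p(n^{-1/4}\sqrt{\log n/h})$ in (21). This is negligible because $a<1/2$. Using A3, we obtain a copy $Y^*$ of $Y$, independent of the data, such that

$$\sup_{|\log(h/h_n)|\le M}u_h\Big\|\frac{f_{nn,h}-f_{n,h}}{\sigma_h\sqrt{g_n^*}}-Y^*(\cdot,h)\Big\|\to_p0.$$

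By Markov's inequality, the conditional probability, given the data, that this supremum exceeds $\varepsilon$ also tends to zero in probability. The limit in (7) is continuous and strictly increasing, and equals $1-\alpha$ at $z=0$. The assertion about the quantiles follows. □

**PROOF OF PROPOSITION 1.** *Part (i).* The density is Hölder of order $\min(s,1)$. If its scale parameter is $\varsigma$, then $b_h(t)=h^sP_h(t/h)$, where

$$P_h(x)=\frac1{2\pi}\int e^{-i\omega x}\{\phi_K(\omega)-1\}(h-i\varsigma\omega)^{-s-1}\,d\omega.$$

The integrand vanishes on $[-c,c]$. Hence $P_h\to P_0$ uniformly, and one integration by parts gives $|P_h(x)|\le C/(1+|x|)$.

By the F. and M. Riesz theorem, a nonzero $L^2$ function whose Fourier transform vanishes on an interval cannot vanish on a half-line. So $B=\sup_{x\ge0}|P_0(x)|/\sqrt{g(0)}$ is positive, and (S)(a) holds. Moreover, $S_h\subset[0,Ch\log^2h]$, which gives (S)(b) with $d=0$.

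For Laplace errors, $g$ is positive and continuously differentiable, and it is an increasing exponential on $(-\infty,0]$. Thus $g'(0)>0$, and (3) follows.

*Part (ii).* Let $f_0$ be a normal density, and let $\chi\ge0$ be smooth, nonzero and supported in $[-1,1]$. For $j\ge9$ put $\delta_j=j^{-1/d}(\log j)^{-3}$ and $x_j=\sum_{i\ge j}\delta_i\log i$. Define

$$f(t)=a_0\Big\{f_0(t)+\sum_{j\ge9}\delta_j^s\,\chi\Big(\frac{t-x_j}{\delta_j}\Big)\Big\},$$

where $a_0$ is the normalizing constant. The bumps have disjoint supports and accumulate at zero. The density is positive and Hölder of order $\min(s,1)$, so A2 holds.

Fix an integer $l\ge s+3$ and let $M\ge1$. We split the terms of $f$ into three groups.

1. The bumps with $\delta_j<h/M$ have a sum bounded by $C(h/M)^s$. Their total bias is at most $CM^{-s}h^s$.

2. The sum of $f_0$ and the bumps with $\delta_j>Mh$ has $l$th derivative bounded by $C(Mh)^{s-l}$. Since $K$ is integrable and $\phi_K=1$ near zero, Jackson's inequality bounds its bias by $CM^{s-l}h^s$.

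3. Each remaining bump has bias $a_0h^sH_y((t-x_j)/h)$, where $y=h/\delta_j\in[1/M,M]$ and $H_y(x)=y^{-s}(K_y*\chi-\chi)(yx)$. For fixed $M$, we have $|H_y(x)|\le C_M/(1+x^2)$, and these bumps are at least $h\log(1/h)/C_M$ apart. At any $t$, all but the nearest of them contribute $o(h^s)$ in total.

In particular, $\sup_{\mathbb R}|b_h|=O(h^s)$. The function $y\mapsto\sup_x|H_y(x)|$ is positive and continuous, and it tends to zero at $0$ and $\infty$. It therefore attains a maximum $H^*$ at some $y^*$. For each $\eta>0$ there are $h^{-d+o(1)}$ indices with $h/\delta_j\in[y^*,y^*+\eta]$, and they satisfy $x_j\to0$ and $x_j/h\to\infty$. Letting $h\to0$ and then $M\to\infty$, we obtain (S)(a) with $B=a_0H^*/\sqrt{g(0)}$, together with the lower bounds in (S)(b).

For the upper bounds, take $M=\log(1/h)$. The second group then has bias $O(h^sM^{-3})$. The sum of the other bumps is bounded by $C(Mh)^s$ and is supported in an interval of length $h^{1-d+o(1)}$. At distance more than $hM^{s+3}$ from that interval, its bias is also $O(h^sM^{-3})$, because $|K(x)|\le C/(1+x^2)$. Hence $N_h(S_h)\le h^{-d+o(1)}$. □

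## References

Al-Sharadqah A, Mojirsheibani M, Pouliot W (2020) On the performance of weighted bootstrapped kernel deconvolution density estimators. Stat Papers 61. doi:10.1007/s00362-018-1006-0

Arratia R, Goldstein L, Gordon L (1989) Two moments suffice for Poisson approximations: the Chen–Stein method. Ann Probab 17:9–25

Bickel P, Rosenblatt M (1973) On some global measures of the deviations of density function estimates. Ann Stat 1:1071–1095

Bissantz N, Dümbgen L, Holzmann H, Munk A (2007) Non-parametric confidence bands in deconvolution density estimation. J R Stat Soc B 69:483–506

Bull AD (2012) Honest adaptive confidence bands and self-similar functions. Electron J Stat 6:1490–1516

Calonico S, Cattaneo MD, Farrell MH (2018) On the effect of bias estimation on coverage accuracy in nonparametric inference. J Am Stat Assoc 113:767–779

Carroll R, Hall P (1988) Optimal rates of convergence for deconvolving a density. J Am Stat Assoc 83:1184–1186

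Chernozhukov V, Chetverikov D, Kato K (2014) Anti-concentration and honest, adaptive confidence bands. Ann Stat 42:1787–1818

Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. Ann Stat 32:962–994

Giné E, Nickl R (2010) Confidence bands in density estimation. Ann Stat 38:1122–1170

Giné E, Nickl R (2016) Mathematical Foundations of Infinite-Dimensional Statistical Models. Cambridge University Press

Hall P, Horowitz J (2013) A simple bootstrap method for constructing nonparametric confidence bands for functions. Ann Stat 41:1892–1921

Hall P, Marron JS (1987) Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. Probab Theory Relat Fields 74:567–581

Hüsler J (1990) Extreme values and high boundary crossings of locally stationary Gaussian processes. Ann Probab 18:1141–1158

Jaffard S (2000) On the Frisch–Parisi conjecture. J Math Pures Appl 79:525–552

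Kato K, Sasaki Y (2018) Uniform confidence bands in deconvolution with unknown error distribution. J Econometrics 207:129–161

Komlós J, Major P, Tusnády G (1975, 1976) An approximation of partial sums of independent RV's and the sample DF, I and II. Z Wahrsch Verw Gebiete 32:111–131 and 34:33–58

Leadbetter MR, Lindgren G, Rootzén H (1983) Extremes and Related Properties of Random Sequences and Processes. Springer, New York

Low MG (1997) On nonparametric confidence intervals. Ann Stat 25:2547–2554

Stefanski L, Carroll R (1990) Deconvoluting kernel density estimators. Statistics 21:169–184
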